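# The Price of Held-Out Kernel Learning for Interventional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned kernel tests of a distributional treatment effect choose a witness function on one sample and evaluate its doubly robust score on another. We determine how much this design can lose against an arbitrary valid test. For observations described by $b$ bits, every test on $n$ observations is matched by a held-out test on $O(n^2b)$ observations, and order $n^2b$ is necessary once $b$ exceeds a multiple of $\log n$. With Gaussian covariates the loss is unbounded: a cross-fitted test needs a constant number of observations in every dimension $d$, whereas every held-out test needs order $\sqrt d$. One binary covariate already forces order $n^{4/3}$. The lower bounds allow arbitrary kernels, optimisers and outcome models. The tests that achieve them are valid in finite samples and estimate no nuisance function. They rest on the observation that equality of interventional distributions implies Bell inequalities, which can be violated long before any difference between the distributions can be learned.

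| Setting | A valid test uses | Held-out tests need | Result |
|---|---|---|---|
| $b$-bit observations, $b\gtrsim\log n$ | $n$ | $\Theta(n^2b)$ in the worst case | Theorem 4.1 |
| Gaussian covariates in $\mathbb R^d$ | $O(1)$ | $\Omega(\sqrt d)$ | Theorem 5.1 |
| Covariate with $K\ge2$ values | $n$ | $\Omega_K(n^{2K/(K+1)})$ | Theorem 5.3 |

*Table 1: Sample sizes at fixed error probabilities and fixed overlap.*

## 1 Introduction

When outcomes are images, text or graphs, a test for a treatment effect has to decide which features of the outcome to compare. Leman et al. (2026) learn these features. They train a deep kernel to maximise a doubly robust signal-to-noise ratio, freeze it, and test on fresh observations. They leave open whether a test that reuses its observations could be more powerful while remaining valid.

This is a question about every held-out procedure, whatever its architecture. If an effect can be detected from $n$ observations, can a function of the outcome that exposes it be learned from about as many? Earlier evidence suggests that it can. The documented losses from splitting are constant factors (Kim and Ramdas, 2024), and held-out classifiers are minimax optimal, or nearly so, in the standard two-sample problems (Gerber et al., 2023).

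We show that the answer is negative for interventional distributions, and we find the exact worst-case loss. Under the null, and given the outcomes, either treatment is possible for each unit, and a unit's covariate depends only on its own treatment and outcome. In the language of Bell experiments this is a *local* model, with treatments as inputs and covariates as outputs. A held-out witness succeeds only if other units help to predict a new unit's treatment from its outcome, which is a form of *signalling*. Some correlations are non-local and yet do not signal. They refute the null while revealing no witness.

We make four contributions: (i) we construct tests that use each observation both to build and to evaluate a witness, and calibrate them in finite samples; (ii) we convert any test of any convex null on a finite space into a learner, at a cost of order $n^2b$; (iii) we prove that this cost is necessary for interventional distributions; and (iv) we show that the gap is unbounded for continuous covariates and polynomial for a binary covariate.

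Section 3 defines the two kinds of test. Section 4 states the main theorem and its two ingredients. Section 5 constructs the hard instances, and Section 6 discusses their scope. Proofs are in Appendix B.

## 2 Related Work

Martinez-Taboada et al. (2023) test distributional treatment effects with a doubly robust cross-U statistic. Leman et al. (2026) combine this statistic with the deep kernels of Liu et al. (2020). Luedtke and Chung (2024) and Jain and Luedtke (2026) use cross-fitting to recover full-sample efficiency for a prescribed kernel. Lee et al. (2026) use covariates to reduce the variance of a held-out witness, and note that covariates invalidate permutation calibration. He and Yan (2026) show that cross-fitted tests with learned scores can have non-normal limits.

Without covariates, Kübler et al. (2020) and Biggs et al. (2023) select kernels without splitting, and Kübler et al. (2022) reduce kernel learning to witness learning. Pandeva et al. (2024) learn witnesses sequentially. The closest result on optimality is that of Gerber et al. (2023), which covers discrete, smooth and Gaussian classes. We are not aware of an earlier polynomial lower bound against all held-out witness tests of a treatment effect.

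Our tests use the inequality of Clauser et al. (1969). Its extension to biased inputs follows Pütz et al. (2014), and Robins et al. (2015) relate it to potential outcomes. Our main hard instance is built from the boxes of Popescu and Rohrlich (1994), shared through a random matrix in the manner of Blom (1984), and from the birthday repetition of Aaronson et al. (2014). The rate $n^2b$ also appears in the no-signalling de Finetti theorem of Brandão and Harrow (2013, Theorem 2). Our upper bound is a constructive, frequentist counterpart of that theorem, proved separately. It combines the Doob martingale of a test (see Koning and van Meer, 2025), reverse information projection (Li, 1999; Grünwald et al., 2024), and a potential argument of the kind used by Trevisan et al. (2009).

## 3 Held-Out Tests and Bell Tests

**Problem Setting.** We observe i.i.d. copies of $O=(X,A,Y)\in\mathcal O=\mathcal X\times\{0,1\}\times\mathcal Y$, where the spaces are standard Borel. The propensity $e(x)=P(A=1\mid X=x)$ lies in $[1/B,1-1/B]$ for a fixed $B\ge2$. Under unconfoundedness, the interventional laws are
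$$P_Y^a(\cdot)=\mathbb E_P\big[P(Y\in\cdot\mid A=a,X)\big],\qquad a\in\{0,1\}.$$
We test $H_0:P_Y^1=P_Y^0$. Let $\mathcal P_0(e)$ be the set of null laws with propensity $e$.

Fix $\delta\in(0,1/4]$. A test $\phi:\mathcal O^n\to[0,1]$ has level $\delta$ if $Q^n\phi\le\delta$ for all $Q\in\mathcal P_0(e)$. It is *nuisance-free* if this holds simultaneously for every $e$ with values in $[1/B,1-1/B]$.

**Doubly Robust Scores.** Put $W=A/e(X)-(1-A)/(1-e(X))$. A witness $f:\mathcal Y\to\mathbb R$ and an outcome model $\hat\mu$ define the score
$$g(O)=W\{f(Y)-\hat\mu(A,X)\}+\hat\mu(1,X)-\hat\mu(0,X)=W\{f(Y)-h(X)\},\tag{1}$$
where $h=(1-e)\hat\mu(1,\cdot)+e\hat\mu(0,\cdot)$. Every $h$ arises in this way. Let $\mathcal G$ be the linear space of scores with $f$ and $h$ bounded. The mean of a score is $Pg=\Delta(f):=P_Y^1f-P_Y^0f$. We write
$$J_P(g)=|Pg|\big/\sqrt{\operatorname{Var}_P(g)}.$$
This is the learning criterion of Leman et al. (2026) for the rank-one kernel $f\otimes f$, evaluated with the outcome model $\hat\mu$.

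**Held-Out Tests.** A *held-out test* on $N=N_1+m$ observations has two stages.

1. From $N_1$ observations, the true propensity and independent randomness, an arbitrary algorithm selects a score $g\in\mathcal G$ and a rule $\psi:\mathbb R^m\to[0,1]$.
2. The rule $\psi$ is applied to the scores of the other $m$ observations.

The test has level $\delta$ if $F^m\psi\le\delta$ for every mean-zero law $F$ on $[-\|g\|_\infty,\|g\|_\infty]$. Its calibration thus uses only that the frozen score is bounded and has mean zero under $H_0$.

The cross-U statistic of Leman et al. (2026) has this two-stage form. Its training data, validation data and first test half determine a witness, namely the average pseudo-feature of that half. The second half supplies the scores. Its calibration is asymptotic and its propensity is estimated, and Remark 4.4 addresses both points.

**Bell Tests.** Call a measurable set $\mathcal V\subseteq\mathcal O^2$ a *Bell set* if, for all $y,y'$ and all $x_0,x_1,x'_0,x'_1$, at least one of the four pairs
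$$\big((x_a,a,y),\,(x'_{a'},a',y')\big),\qquad a,a'\in\{0,1\},$$
lies outside $\mathcal V$. Put $\ell=\lceil B^2\log(1/\delta)\rceil$. A *Bell test* selects $\ell$ disjoint pairs of observations by looking only at the outcomes. It rejects if the selection succeeds and all $\ell$ pairs lie in $\mathcal V$.

**Proposition 3.1 (Validity of Bell tests).** *Under $H_0$, $P(A=1\mid Y)\in[1/B,1-1/B]$ almost surely. Every Bell test is nuisance-free with level $\delta$.*

**Cross-Fitted Witnesses.** The same idea calibrates two-fold cross-fitting with arbitrary learners when $e$ is known. Draw signs $S_i\in\{\pm1\}$ with $\mathbb E[S_i\mid O_i]=W_i/B$. In a balanced trial with $B=2$, this is $S_i=2A_i-1$. Let $I,I'$ be disjoint folds, and let $f,f'$ be witnesses learned from $(O_i,S_i)_{i\in I}$ and $(O_i,S_i)_{i\in I'}$ respectively. Define
$$T=\sum_{i\in I'}S_if(Y_i)+\sum_{i\in I}S_if'(Y_i).\tag{2}$$

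**Proposition 3.2 (Cross-fitted sign test).** *Under $H_0$, $\mathbb P(T>0)\le3/4$ for all learners and all fold sizes.*

Proofs of both propositions are given in Section B.1. Repeating (2) on independent batches gives a binomial test that needs no moment or stability condition. If each sum in (2) is positive with probability $0.95$, then $T>0$ with probability at least $0.9$, so $O(\log(1/\delta))$ batches suffice. Section 5 shows that $T$ can also be reliably positive when neither sum is informative.

## 4 The Price of Holding Out

**Main Result.** Let $N^\star(n,b)$ be the least $N$ with the following property. For all finite spaces with $|\mathcal X||\mathcal Y|\le2^b$, every propensity $e$, and every level-$\delta$ test $\phi$ on $n$ observations, some level-$\delta$ held-out test on $N$ observations has power at least $1-\delta$ wherever $\phi$ does. The comparison is made at every law with propensity $e$.

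**Theorem 4.1 (Price of holding out).** *There are $c,C>0$, depending only on $B$ and $\delta$, such that*
$$c\,n^2b\;\le\;N^\star(n,b)\;\le\;C\,n^2b.$$
*The upper bound holds for all $n,b\ge1$. The lower bound holds for $n\ge C$ and $b\ge C\log n$. It is achieved by a nuisance-free test, at alternatives with $e\equiv1/2$ and $\mathrm{TV}(P_Y^1,P_Y^0)\ge1/4$.*

The upper bound follows from Theorem 4.2, and the lower bound is Theorem 5.2.

**From Tests to Learners.** An *e-variable* for a null $\mathcal C$ is a function $E\ge0$ of one observation with $QE\le1$ for all $Q\in\mathcal C$.

**Theorem 4.2 (Conversion).** *Let $\mathcal C$ be a closed convex set of laws on a finite set, containing a law $Q_1$ of full support. Let $\phi$ be a test on $n$ observations with level $1/4$ on $\mathcal C$, and let $b_0>0$. There is a learner that uses*
$$n\,\big\lceil 20nb_0+200\log(3/\delta)\big\rceil$$
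*observations and outputs an e-variable $E>0$ for $\mathcal C$ with the following guarantee. If $P^n\phi\ge3/4$ and $\mathrm{KL}(P\|Q_1)\le b_0$, then*
$$P\log E\ge\frac1{20n}\quad\text{with probability at least }1-\tfrac{2\delta}3 .$$

*If $\mathcal C=\mathcal P_0(e)$, then $E=1+g$ with $g\in\mathcal G$. If $P$ also has propensity $e$, the same event gives $J_P(g)\ge(10Bn)^{-1/2}$, and $\lceil160Bn\log(3/\delta^2)\rceil$ further observations give a level-$\delta$ held-out test with power at least $1-\delta$.*

A proof is given in Section B.2. The learner keeps a null law, uses $\phi$ to move it towards $P$, and projects it back onto the null. Each round costs $n$ observations and gains order $1/n$ in relative entropy. At most $b_0$ can be gained overall, so the projections must undo most of the progress. The likelihood ratios of these projections form the witness.

**Limits of Witness Learning.** All our lower bounds use one template. Take a probability space $(\mathcal U,\nu)$, a prior on a parameter $\theta$, and jointly measurable maps $a_\theta:\mathcal U\to\{0,1\}$ and $\xi_\theta:\mathcal U\to\mathcal X$. Draw $U\sim\nu$ and fair bits $A,Z$, all independent. Set $Y=Y^A$, where
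$$X=\xi_\theta(U),\qquad Y^a=\begin{cases}U&\text{if }Z=1\text{ and }a=a_\theta(U),\\ \bot&\text{otherwise.}\end{cases}\tag{3}$$
Call the resulting law $P_\theta$ a *responder model*, and call a unit with $Y\ne\bot$ a *responder*. This is a balanced randomised trial. A unit responds with probability $1/4$, independently of $U$, and every responder has $A=a_\theta(Y)$. The two interventional laws have disjoint supports outside $\bot$, and their total variation distance is at least $1/4$.

Put $\eta_\theta=2a_\theta-1$. Let $\mathcal F$ be any $\sigma$-field that contains $N$ observations from $P_\theta$. Define
$$\Gamma(u,u')=\mathbb E[\eta_\theta(u)\eta_\theta(u')\mid\mathcal F],\qquad\rho_N=\mathbb E\|\Gamma\|_{L^2(\nu\otimes\nu)}.$$

**Proposition 4.3 (Learning bound).** *In a responder model, with $\theta$ drawn from its prior, the following hold.*

*(a) Let a bounded kernel be learned from at most $N$ observations, and let $D$ be its squared MMD between $P_Y^1$ and $P_Y^0$. Let $\Sigma$ be the covariance operator of its doubly robust pseudo-feature. Allow any propensity model with values in $(0,1)$ and any outcome model, including the true ones, provided the pseudo-feature is square-integrable. Then*
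$$\mathbb E\big[D/\|\Sigma\|_{\mathrm{HS}}\big]\le2\rho_N .$$
*In particular, $\mathbb E[\Delta(f)^2/\operatorname{Var}(g)]\le2\rho_N$ for every learned bounded witness $f$ and any such score $g$.*

*(b) Every level-$\delta$ held-out test on at most $N$ observations has average power at most $\delta+\sqrt{N\rho_N}$.*

*(c) On finite spaces, the bound in (b) also holds for the test that rejects when $\prod_{t\le N}E_t(O_t)\ge1/\delta$, where each $E_t$ is an e-variable for $\mathcal P_0(1/2)$ chosen from the earlier observations.*

A proof is given in Section B.3.

**Remark 4.4 (Other calibrations).** Part (a) does not depend on how the test is calibrated. The signal $\sqrt m\,\Delta(f)/\sqrt{\operatorname{Var}(g)}$ of a studentised held-out statistic has mean square at most $2N\rho_N$, whatever the nuisance estimates. Suppose that the true propensity is used, that $N\rho_N\to0$, and that $P(g-Pg)^4/(m\operatorname{Var}(g)^2)\to0$ in probability. Lyapunov's theorem then shows that the statistic is asymptotically standard normal *under the alternative*.

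Similarly, the complete U-statistic on $m$ held-out observations has standard deviation at least $\sqrt2\|\Sigma\|_{\mathrm{HS}}/m$. The ratio of its signal $D$ to this deviation has mean at most $\sqrt2N\rho_N$. Finally, a Bonferroni combination of $r$ different splits has average power at most $\delta+r\sqrt{N\rho_N}$, by (b).

## 5 Hard Instances

**Gaussian Covariates.** Let $\nu=\mathcal N(0,I_d)$. Let $\beta$ be uniform on the unit sphere, and let $\Omega$ be an independent skew-symmetric matrix with i.i.d. standard normal entries above the diagonal. In (3), take
$$a_\theta(u)=\mathbf 1\{\beta^\top u>0\},\qquad\xi_\theta(u)=(\Omega+\beta\beta^\top)u.$$
For two responders, put $S=2A-1$ and $S'=2A'-1$. The statistic (2), with folds of size one and the linear witness $f(y)=S\,X^\top y$, equals
$$T=SS'\,(X^\top Y'+X'^\top Y)=2\,|\beta^\top Y|\,|\beta^\top Y'|>0.\tag{4}$$
Each of the two terms contains noise $Y'^\top\Omega Y$ of order $d$, and the noise cancels in their sum.

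**Theorem 5.1 (Unbounded gap).** *For every $d$, a nuisance-free level-$\delta$ test on $16\lceil B^2\log(1/\delta)\rceil$ observations has power at least $1-\delta$ at every $P_\theta$. For $d\ge16$, every level-$\delta$ held-out test on $N$ observations has power at most $\delta+2(N/\sqrt d)^{1/2}$ at some $P_\theta$.*

A proof is given in Section B.4. For a balanced trial and $\delta=0.05$, the cross-fitted test uses $192$ observations in every dimension.

**Binary Strings.** Let $\nu$ be uniform on $[k]\times\{1,2\}\times\mathbb F_2^d$. For each block $j\in[k]$, draw independent uniform $\beta_j,\gamma_j\in\mathbb F_2^d$ and $M_j\in\mathbb F_2^{d\times d}$. Set
$$\begin{aligned}a_\theta(j,1,v)&=\beta_j^\top v,&\qquad\xi_\theta(j,1,v)&=M_j^\top v,\\ a_\theta(j,2,v)&=\gamma_j^\top v,&\qquad\xi_\theta(j,2,v)&=(M_j+\beta_j\gamma_j^\top)v.\end{aligned}$$
Any two responders with $Y=(j,1,v)$ and $Y'=(j,2,v')$ satisfy
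$$X^\top v'+X'^\top v=AA'\pmod 2,\tag{5}$$
which is the winning condition of the CHSH game. A test needs a few such pairs, and hence about $\sqrt k$ observations. A learner needs about $d$ observations in one block, and hence about $kd$ in total.

**Theorem 5.2 (Matching lower bound).** *Let $n\ge C$ and $b\ge C\log n$. One can choose $k$ and $d$ with $|\mathcal X||\mathcal Y|\le2^b$ so that the following hold. A nuisance-free level-$\delta$ test on $n$ observations has power at least $1-\delta$ at every $P_\theta$. Every level-$\delta$ held-out test on at most $cn^2b$ observations has power at most $\delta+e^{-b/80}<1/2$ at some $P_\theta$.*

A proof is given in Section B.5.

**Few Covariate Values.** The gap does not require high-dimensional covariates. In the next result, the covariate certifies a property of the outcome. A test can check that these certificates are mutually consistent well before a learner can evaluate the property on a new outcome.

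**Theorem 5.3 (Finite covariates).** *For every $K\ge2$ there is $c_K>0$, depending also on $B$ and $\delta$, such that for $n\ge1/c_K$ there is a family of responder models with $|\mathcal X|=K$ and the following properties. A nuisance-free level-$\delta$ test on $n$ observations has power at least $1-\delta$ throughout the family. Every level-$\delta$ held-out test on at most $c_Kn^{2K/(K+1)}$ observations has power at most $1/2$ at some member.*

The construction and proof are given in Section B.6. The exponent is $4/3$ for a binary covariate and tends to $2$ as $K$ grows.

## 6 Discussion

Reusing observations can improve on held-out kernel learning by an unbounded factor, with finite-sample control of the Type-I error. On $b$-bit observations with $b\gtrsim\log n$, the largest possible improvement is from order $n^2b$ to $n$. A better architecture, learning criterion or outcome model cannot remove this gap, because the hard instances hide the witness itself. They also show that a large distributional effect can be established without finding any outcome feature that it changes.

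These are worst-case statements, and we do not claim that such instances are typical of applications. The lower bounds concern tests built on a frozen score or kernel. A Bell test escapes them even when it is run on a held-out sample, because it compares each unit's covariate directly with another unit's outcome. The upper bound gives the held-out test the true propensity, and its learner is not computationally efficient. We have not determined the price when $b$ is below a multiple of $\log n$, or the exact exponent for a fixed number of covariate values.

## AI Use Statement

This paper was written by a language model. Its proofs have not been checked by a proof assistant.

# Appendix

## A Notation

- $Pg$ is the expectation of $g$ under $P$, and $P^n$ is the $n$-fold product law.
- $[k]=\{1,\dots,k\}$, logarithms are natural unless marked otherwise, and $0/0=0$.
- $n$ is the sample size of an arbitrary test, $N$ that of a held-out test, and $m$ that of its second stage.
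- $B$ is the overlap constant, $\delta$ the error probability, and $\ell=\lceil B^2\log(1/\delta)\rceil$.
- $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm, which is the Frobenius norm for matrices.

## B Theoretical Results and Proofs

### B.1 Validity of Tests That Reuse Observations

*Proof of Proposition 3.1.* Let $\lambda$ be the common interventional law under $H_0$. For measurable $\mathcal E\subseteq\mathcal Y$,
$$P(A=1,Y\in\mathcal E)=\mathbb E\big[e(X)P(Y\in\mathcal E\mid A=1,X)\big]\in\big[\lambda(\mathcal E)/B,\ (1-1/B)\lambda(\mathcal E)\big].$$
The same bounds hold for $A=0$. This gives the first claim.

Condition on all outcomes. The selected pairs are then fixed, and the observations remain independent. Observation $i$ can be generated as follows. Draw $X_i^a$ from the law of $X$ given $(A,Y)=(a,Y_i)$ for both values of $a$. Independently draw $A_i$ from its law given $Y_i$, and set $X_i=X_i^{A_i}$.

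Condition also on all the $X_i^a$. For each selected pair, at least one treatment combination falls outside $\mathcal V$, and that combination has probability at least $B^{-2}$. Hence the test rejects with probability at most $(1-B^{-2})^\ell\le\delta$. ∎

*Proof of Proposition 3.2.* Under $H_0$, $\mathbb E[Wf(Y)]=0$ for all bounded $f$, so $\mathbb E[S\mid Y]=0$. Given the outcomes, the signs are therefore independent and uniform.

As above, draw one version of each observation for each value of its sign. Condition on these versions and on the learners' randomness. Let $s,s'$ be the sign vectors of the two folds. Then
$$T(s,s')=s'^\top v(s)+s^\top v'(s')$$
for fixed functions $v,v'$. The four values $T(\pm s,\pm s')$ sum to zero, so at most three are positive. These quadruples partition the set of sign configurations. ∎

### B.2 From Tests to Learners

*Proof of Theorem 4.2.* Put $L=\lceil20nb_0+200\log(3/\delta)\rceil$.

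**The learner.** At round $t\le L$, we have a full-support law $Q_t\in\mathcal C$ and take a fresh batch $O_{t,1},\dots,O_{t,n}$. Define
$$V_{t,i}(o_1,\dots,o_i)=\int\{1+\phi(o_1,\dots,o_i,\cdot)\}\,dQ_t^{\,n-i},\qquad u_{t,i}(o)=\frac{V_{t,i}(O_{t,1},\dots,O_{t,i-1},o)}{V_{t,i-1}(O_{t,1},\dots,O_{t,i-1})}.$$
Each $u_{t,i}$ is determined by the observations preceding $O_{t,i}$, takes values in $[1/2,2]$, and satisfies $Q_tu_{t,i}=1$. Set
$$r_t=\frac1n\sum_{i=1}^n\frac{1+u_{t,i}}2,\qquad R_t=r_tQ_t,\qquad Q_{t+1}\in\arg\max_{Q\in\mathcal C}\sum_oR_t(o)\log Q(o),\qquad E_t=\frac{R_t}{Q_{t+1}}.$$
The law $R_t$ has full support. The maximum exists by compactness and is finite because $Q_1\in\mathcal C$, so $Q_{t+1}$ has full support. Differentiating the objective from $Q_{t+1}$ towards any $Q\in\mathcal C$ gives $QE_t\le1$. The learner outputs the e-variable $E=L^{-1}\sum_tE_t$.

**Telescoping.** Since $E_t=r_tQ_t/Q_{t+1}$, concavity of the logarithm gives
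$$L\cdot P\log E\ge\sum_tP\log r_t+\mathrm{KL}(P\|Q_{L+1})-\mathrm{KL}(P\|Q_1)\ge\sum_tP\log r_t-b_0.\tag{6}$$

**Progress.** For $u\in[1/2,2]$,
$$\log\frac{1+u}2\ge2(u^{1/4}-1).$$
Indeed, with $u=w^4$, the difference of the two sides vanishes at $w=1$. Its derivative is $2(w-1)(1+w+w^2-w^3)/(1+w^4)$, which has the sign of $w-1$ on this range. Consequently,
$$\sum_tP\log r_t\ge\frac2n\sum_{t,i}\big(Pu_{t,i}^{1/4}-1\big)\ge\frac2n\sum_{t,i}\log Pu_{t,i}^{1/4}.\tag{7}$$
The product $\prod_{t,i}u_{t,i}(O_{t,i})^{1/4}/Pu_{t,i}^{1/4}$ has expectation one. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_{t,i}\log Pu_{t,i}^{1/4}\ge\frac14\sum_{t,i}\log u_{t,i}(O_{t,i})-\log(3/\delta).\tag{8}$$

Let $\phi_t$ be the value of $\phi$ on batch $t$. Then
$$\prod_iu_{t,i}(O_{t,i})=\frac{1+\phi_t}{1+Q_t^n\phi}\ge\frac45\,2^{\phi_t}.$$
The $\phi_t$ are i.i.d. with mean at least $3/4$. By Hoeffding's inequality, $\sum_t\phi_t\ge2L/3$ except with probability $e^{-L/72}\le\delta/3$. In that case
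$$\sum_{t,i}\log u_{t,i}(O_{t,i})\ge L\big(\tfrac23\log2-\log\tfrac54\big)\ge0.23L.$$
On both events, the right side of (8) is at least $L/20$. Equations (6) and (7) now give
$$P\log E\ge\frac1{10n}-\frac{b_0}L\ge\frac1{20n}.$$

**The output is a doubly robust score.** On finite spaces,
$$\mathcal P_0(e)=\{Q:Qg=0\text{ for all }g\in\mathcal G\}.\tag{9}$$
The constraints $Q[Wh(X)]=0$ say that the propensity is $e$, and the constraints $Q[Wf(Y)]=0$ then say that $H_0$ holds. Since $Q_{t+1}$ has full support, the Lagrange condition gives $E_t=\lambda_t+g_t$ with $\lambda_t\in\mathbb R$ and $g_t\in\mathcal G$. Taking expectations under $Q_{t+1}$ shows that $\lambda_t=1$. Hence $E=1+g$ with $g\in\mathcal G$ and $g>-1$.

By (1), $e(x)g(x,1,y)=-(1-e(x))g(x,0,y)$, so $|g|\le B-1$. On $(-1,B-1]$ we have $\log(1+z)\le z-z^2/(2B)$. Therefore
$$Pg-\frac{Pg^2}{2B}\ge\frac1{20n}.\tag{10}$$
The arithmetic–geometric mean inequality gives $J_P(g)\ge Pg/\sqrt{Pg^2}\ge(10Bn)^{-1/2}$.

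**The second stage.** Put $\tilde g=g/(8B)$, so that $|\tilde g|\le1/8$. By (10), $P[\tilde g-4\tilde g^2]\ge1/(160Bn)$. Let $\tilde g_1,\dots,\tilde g_m$ be the held-out scores, and reject when
$$\sum_{j=1}^m(\tilde g_j-\tilde g_j^2)\ge\log(1/\delta).$$
For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$ and $e^{-z+z^2}\le1-z+4z^2$. The first inequality and Markov's inequality give level $\delta$ under every mean-zero law on $[-1/8,1/8]$. The second bounds the Type-II error by $\delta^{-1}e^{-m/(160Bn)}$, which is at most $\delta/3$ for the stated $m$. ∎

*Proof of the upper bound in Theorem 4.1.* Let $Q_1$ have uniform $X$, propensity $e$, and an independent uniform $Y$. Then $Q_1\in\mathcal P_0(e)$. Every $P$ with propensity $e$ satisfies $P/Q_1\le|\mathcal X||\mathcal Y|$, so $\mathrm{KL}(P\|Q_1)\le b$. Apply Theorem 4.2 with $b_0=b$. ∎

### B.3 Limits of Witness Learning

The first lemma uses the tilting of Honda and Takemura (2010).

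**Lemma B.1 (Removing a mean).** *Let $F$ be a law on $[-R,R]$ with mean $\mu$ and second moment $\sigma^2$. There is a mean-zero law $F_0$ on $[-R,R]$ with $\mathrm{KL}(F\|F_0)\le\mu^2/\sigma^2$.*

*Proof.* The case $\mu=0$ is trivial, and by symmetry we may assume $\mu>0$. Let $\lambda\in(0,1/R]$ maximise $\int\log(1+\lambda z)\,dF$ over $[0,1/R]$. Put $q=\int z/(1+\lambda z)\,dF$. Optimality gives $q\ge0$, with $q=0$ unless $\lambda=1/R$.

Let $F_0$ consist of the measure $dF/(1+\lambda z)$ and an atom of mass $\lambda q$ at $-R$. Its total mass is one and its mean is $q-R\lambda q=0$. Since $\log(1+z)\le z-z^2/4$ for $|z|\le1$,
$$\mathrm{KL}(F\|F_0)\le\int\log(1+\lambda z)\,dF\le\lambda\mu-\lambda^2\sigma^2/4\le\mu^2/\sigma^2.\qquad∎$$

*Proof of Proposition 4.3.* Condition throughout on the learner's independent randomness.

(a) Let $\Phi$ be the feature map of the learned kernel. Put $\tilde\Phi(u)=\Phi(u)-\Phi(\bot)$ and $\tilde\kappa(u,u')=\langle\tilde\Phi(u),\tilde\Phi(u')\rangle$. By (3), the embedding contrast is $\frac12\int\eta_\theta\tilde\Phi\,d\nu$. Hence
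$$D=\tfrac14\langle\tilde\kappa,\eta_\theta\otimes\eta_\theta\rangle_{L^2(\nu\otimes\nu)}.$$

The pseudo-feature has the form $\hat W\Phi(Y)+\zeta(A,X)$, where $\hat W$ is a function of $(A,X)$ with $|\hat W|\ge1$. Condition on $(A,U)$. If $A=a_\theta(U)$, which has probability $1/2$ given $U$, then $Y$ is uniform on $\{U,\bot\}$. The law of total covariance gives
$$\Sigma\succeq\tfrac18\int\tilde\Phi\otimes\tilde\Phi\,d\nu .$$
The Hilbert–Schmidt norm is monotone on positive operators, so $\|\Sigma\|_{\mathrm{HS}}\ge\frac18\|\tilde\kappa\|_{L^2(\nu\otimes\nu)}$. Thus
$$\frac D{\|\Sigma\|_{\mathrm{HS}}}\le2\Big\langle\frac{\tilde\kappa}{\|\tilde\kappa\|},\ \eta_\theta\otimes\eta_\theta\Big\rangle .$$
The kernel $\tilde\kappa$ is $\mathcal F$-measurable. By Cauchy–Schwarz, the conditional expectation of the right side given $\mathcal F$ is at most $2\|\Gamma\|$. Taking expectations proves the bound. The scalar statement is the case $\Phi=f$.

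(b) Condition on $\theta$ and the first stage, and let $F$ be the law of the score. Lemma B.1 gives a mean-zero law $F_0$ on $[-\|g\|_\infty,\|g\|_\infty]$ with $\mathrm{KL}(F\|F_0)\le J_{P_\theta}(g)^2$. Pinsker's inequality yields
$$F^m\psi\le\delta+\sqrt{mJ_{P_\theta}(g)^2/2}.$$
Average this bound, using Jensen's inequality, part (a), and $m\le N$.

(c) By (9) and linear programming duality, $E_t\le1+g_t$ for some $g_t\in\mathcal G$ that depends only on the past. Since $e\equiv1/2$, $g_t$ changes sign with the treatment and so attains both values $\pm\|g_t\|_\infty$. The construction of Lemma B.1 can therefore be carried out on $\mathcal O$. It gives a law $\tilde P_t$ with $\tilde P_tg_t=0$ and $\mathrm{KL}(P_\theta\|\tilde P_t)\le J_{P_\theta}(g_t)^2$.

If each $O_t$ is drawn from $\tilde P_t$ given the past, Markov's inequality bounds the rejection probability by $\delta$. By the chain rule and (a), the relative entropy from $P_\theta^N$ to this joint law has prior mean at most $2N\rho_N$. Pinsker's and Jensen's inequalities complete the proof. ∎

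### B.4 Gaussian Covariates

*Proof of Theorem 5.1.*

**The test.** Let $\mathcal V$ be the set of pairs with $Y,Y'\ne\bot$ and $SS'(X^\top Y'+X'^\top Y)>0$. For fixed $y,y',x_a,x'_{a'}$, this expression sums to zero over the four treatment combinations. So $\mathcal V$ is a Bell set.

Use the first $2\ell$ responders to form the pairs. By (4), they all lie in $\mathcal V$ almost surely under $P_\theta$. With $n=16\ell$, a Chernoff bound shows that fewer than $2\ell$ units respond with probability at most $e^{-n/32}\le\delta$.

**The posterior.** We may assume $1\le N\le\sqrt d$, since the bound is otherwise trivial. Condition on $(U_i,A_i,Z_i)_{i\le N}$. The prior is rotation invariant, so we may take the $U_i$ to span the first $N$ coordinates. Write $\beta=(p,q)\in\mathbb R^N\times\mathbb R^{d-N}$. Let $\Omega_{11}$ and $\Omega_{21}$ be the upper and lower blocks of the first $N$ columns of $\Omega$.

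Let $\mathcal F$ be generated by $(U_i,A_i,Z_i)_{i\le N}$, $p$, $\Omega_{11}$ and $\Xi=\Omega_{21}+qp^\top$. It contains the observations. Given $p$, the vector $q$ is uniform on a sphere, and its likelihood is proportional to $\exp(q^\top\Xi p)$. The posterior of $\beta$ is therefore invariant under all orthogonal maps that fix the subspace $V=\mathbb R^N\oplus\operatorname{span}(z)$ pointwise, where
$$z=\Xi p/|p|=|p|\,q+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,I_{d-N})\text{ independent of }\beta .$$

**The bound.** We have $\langle\eta_\theta,\eta_{\theta'}\rangle_{L^2(\nu)}=\frac2\pi\arcsin(\beta^\top\beta')$, which is at most $|\beta^\top\beta'|$ in absolute value. Taking two independent posterior draws gives $\|\Gamma\|\le\|\mathbb E[\beta\beta^\top\mid\mathcal F]\|_{\mathrm{HS}}$.

By invariance, this matrix is block diagonal with respect to $V\oplus V^\perp$. Its second block is a multiple of the identity with trace at most one. Bounding the norm of the first block by its trace gives
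$$\rho_N\le\mathbb E|p|^2+\mathbb E\frac{(q^\top z)^2}{|z|^2}+\frac1{\sqrt{d-N-1}}.$$
The first term is $N/d$. The coordinate of $z$ along $q$ has second moment at most $2$, and the remaining coordinates have an independent $\chi^2_{d-N-1}$ squared norm. So the second term is at most $2/(d-N-3)$. Since $d-N-3\ge d/2$, we obtain $\rho_N\le4/\sqrt d$. Apply Proposition 4.3(b). ∎

### B.5 The Matching Lower Bound

**Lemma B.2 (Collisions).** *Let $\mathcal E_j^0,\mathcal E_j^1$, for $j\in[k]$, be pairwise disjoint events. Suppose that $\mathcal E_j^0$ and $\mathcal E_j^1$ each have probability at least $w_j$, where $\sum_jw_j\ge\epsilon$. Among $2s$ i.i.d. observations, both events are hit for some $j$, except with probability at most $3\sqrt k/(s\epsilon)$.*

*Proof.* Thin the events at random so that their probabilities equal $w_j$. Split the observations into two halves. Count the pairs consisting of a first-half observation in some $\mathcal E_j^0$ and a second-half observation in the corresponding $\mathcal E_j^1$.

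With $x=s\|w\|_2\ge s\epsilon/\sqrt k$, this count has mean $x^2$. Its variance is at most $x^2+2s^3\sum_jw_j^3\le x^2+2x^3$. For $x\ge1$, Chebyshev's inequality bounds the probability of a zero count by $3/x$. For $x<1$, the claim is trivial. ∎

*Proof of Theorem 5.2.* Put
$$s=\lfloor n/(2\ell)\rfloor,\qquad k=\big\lfloor(\delta s/(24\ell))^2\big\rfloor,\qquad d=\lfloor b/3\rfloor .$$
For $C$ large enough, $k$ is of order $n^2$, and we have $d\ge b/4$, $\log_2k+2\le b/3$ and $kd\le e^{d/10}$. In particular, $|\mathcal X||\mathcal Y|\le2^{2d+2}k\le2^b$.

**The test.** Let $\mathcal V$ be the set of pairs with $Y=(j,1,v)$ and $Y'=(j,2,v')$, for a common $j$, that satisfy (5). Summed over the four treatment combinations, the left side of (5) is $0$ modulo $2$ and the right side is $1$. So $\mathcal V$ is a Bell set.

Divide the sample into $\ell$ groups of size $2s$. In each group, select the first pair whose outcomes have the above form. Under $P_\theta$, every selected pair satisfies (5), because
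$$X^\top v'+X'^\top v=v^\top M_jv'+v^\top(M_j+\beta_j\gamma_j^\top)v'=(\beta_j^\top v)(\gamma_j^\top v')=AA'.$$
Each event $\{Y\in\{j\}\times\{\tau\}\times\mathbb F_2^d\}$ has probability $1/(8k)$. By Lemma B.2 with $\epsilon=1/8$, the selection fails with probability at most $24\ell\sqrt k/s\le\delta$.

**The posterior.** Let $\mathcal F$ be generated by $(U_i,A_i,Z_i,\xi_\theta(U_i),a_\theta(U_i))_{i\le N}$. Given $\mathcal F$, the parameter is uniform on the set of values consistent with these data.

Call $\omega=(j,\tau)$ a cell. Let $N_\omega$ be the number of $U_i$ in it, and let $V_\omega\subseteq\mathbb F_2^d$ be the span of their vector parts. For $w\in V_\omega^\perp$, consider the map that changes only block $j$, by
$$(\beta_j,\gamma_j,M_j)\mapsto\begin{cases}(\beta_j+w,\ \gamma_j,\ M_j+w\gamma_j^\top)&\text{if }\tau=1,\\(\beta_j,\ \gamma_j+w,\ M_j)&\text{if }\tau=2.\end{cases}$$
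For $\tau=1$, it leaves $M_j+\beta_j\gamma_j^\top$ unchanged and adds $\gamma_jw^\top v=0$ to $M_j^\top v$ for $v\in V_\omega$. For $\tau=2$, it adds $\beta_jw^\top v=0$ to $(M_j+\beta_j\gamma_j^\top)v$ for $v\in V_\omega$. In both cases it is a bijection that preserves the data, and hence the posterior.

This map multiplies $\eta_\theta(\omega,v)$ by $(-1)^{w^\top v}$ and leaves $\eta_\theta$ unchanged on all other cells. It follows that $\Gamma((\omega,v),(\omega',v'))$ can be nonzero only in two cases:

- $\omega\ne\omega'$ and $v\in V_\omega$;
- $\omega=\omega'$ and $v+v'\in V_\omega$.

**The bound.** For fixed $\omega,\omega',v'$, at most $2^{N_\omega}$ values of $v$ qualify. Since $|\Gamma|\le1$ and $N_\omega\sim\mathrm{Bin}(N,1/(2k))$,
$$\rho_N^2\le\mathbb E\|\Gamma\|^2\le2^{-d}\,\mathbb E\,2^{N_\omega}=2^{-d}\Big(1+\frac1{2k}\Big)^N .$$
For $N\le kd/2$, this gives $\rho_N\le(2^{-d}e^{d/4})^{1/2}\le e^{-d/5}$. Hence $\sqrt{N\rho_N}\le e^{-d/20}\le e^{-b/80}$. Since $kd/2\ge cn^2b$, Proposition 4.3(b) proves the theorem, and with it the lower bound in Theorem 4.1. ∎

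### B.6 Few Covariate Values

*Proof of Theorem 5.3.*

**The construction.** Let $\nu$ be uniform on $[k]^K$, and let $\theta$ be uniform on $\{0,1\}^{K\times k}$. For $u\in[k]^K$, put $z_l=\theta_{l,u_l}$ and $a_\theta(u)=\sum_lz_l\bmod2$. Define $\xi_\theta(u)\in[K]$ by
$$\xi_\theta(u)=\begin{cases}\min\{l:z_l=1\}&\text{if }a_\theta(u)=1,\\1&\text{if }z=0,\\2&\text{otherwise.}\end{cases}$$
The family consists of those $\theta$ with at least $k/4$ zeros in every row. By Hoeffding's inequality, it has prior probability at least $1-Ke^{-k/8}$, which exceeds $3/4$ for large $k$.

**The test.** Say that a responder with $(A,X)=(1,l)$ *asserts* that $\theta_{l,Y_l}=1$. Let $\mathcal E$ be the event that a unit responds with $(A,X)=(0,1)$. Such a unit asserts that $\theta_{l,Y_l}=0$ for every $l$.

Put $p=4^{-K-1}/3$. Reject if at least $2pn$ observations lie in $\mathcal E$ and no two assertions contradict each other. In the family, all assertions are true and $P_\theta(\mathcal E)\ge3p$. The power is therefore at least $1-e^{-2p^2n}\ge1-\delta$ for large $n$.

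**The level.** Let $Q$ be a null law with any admissible propensity. If $Q(\mathcal E)\le p$, the rejection probability is at most $e^{-2p^2n}\le\delta$.

Suppose instead that $Q(\mathcal E)>p$. By Proposition 3.1, $Q(A=1,Y=y)\ge Q(\mathcal E,Y=y)/B$. So for each $y\ne\bot$ there is $l(y)\in[K]$ with
$$Q\big(A=1,\ X=l(y),\ Y=y\big)\ge\frac{Q(\mathcal E,Y=y)}{BK}.$$
For $(l,i)\in[K]\times[k]$, put $\mathcal Y_{l,i}=\{y\ne\bot:l(y)=l,\ y_l=i\}$. Consider the pairwise disjoint events
$$\mathcal E^0_{l,i}=\mathcal E\cap\{Y\in\mathcal Y_{l,i}\},\qquad\mathcal E^1_{l,i}=\{A=1,\ X=l,\ Y\in\mathcal Y_{l,i}\}.$$
Both have probability at least $w_{l,i}=Q(\mathcal E^0_{l,i})/(BK)$, and $\sum w_{l,i}\ge p/(BK)$. Observations in these two events make opposite assertions about $\theta_{l,i}$. By Lemma B.2, the rejection probability is at most
$$\frac{3BK\sqrt{Kk}}{p\lfloor n/2\rfloor}.$$
This is at most $\delta$ when $k=\lfloor c'n^2\rfloor$ for a sufficiently small $c'=c'(K,B,\delta)$.

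**The bound.** Let $\mathcal F$ reveal $(U_i,A_i,Z_i)_{i\le N}$ and every entry of $\theta$ that these units involve. At most $N$ entries of each row are revealed, and the others remain independent fair bits.

Thus $\Gamma(u,u')=0$ unless, for every $l$, either $u_l=u'_l$ or both corresponding entries are revealed. The coordinates are independent under $\nu$, so
$$\rho_N\le\Big(\frac1k+\frac{N^2}{k^2}\Big)^{K/2}.$$
Take $N=\lfloor k^{K/(K+1)}/8\rfloor$, which exceeds $\sqrt k$ for large $k$. Then
$$N\rho_N\le2^{K/2}N^{K+1}k^{-K}\le2^{K/2}8^{-K-1}\le1/64 .$$
By Proposition 4.3(b), every level-$\delta$ held-out test on at most $N$ observations has average power at most $3/8$. The family has prior probability at least $3/4$, so the power is at most $1/2$ at one of its members. Finally, $N$ is of order $n^{2K/(K+1)}$. ∎
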